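# Exact Worst-Case Numerical Range of Inductive Power Networks With Heterogeneous Grid-Forming Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-forming (GFM) converters reshape the network seen by grid-following (GFL) converters. Luo et al. enclosed the Davis–Wielandt (DW) shell of this equivalent network using a passivity index and an imaginary-axis index for each GFM device. We determine the best numerical-range bounds that these indices permit. The network is inductive with arbitrary topology and, as in their theorem, its GFM block shifted by the passivity indices is positive definite. We prove that the worst-case imaginary extent equals the value of a real semidefinite program with one variable per GFM device and one more. When the grid-strength bound is positive, the same family of programs gives the exact worst-case phase and the exact numerical-range projection of the DW shell trajectories. The earlier bounds can exceed these values by an unbounded factor on three nodes. The method extends to arbitrary compact convex descriptions of the devices. For open-loop stable converters, it yields a certificate that is necessary and sufficient for robust stability given their numerical ranges, when additional shunt voltage support is allowed.

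## I. Introduction

Power systems increasingly rely on converters from many vendors, and the oscillations of such systems depend on how the converters interact through the network. GFL converters are vulnerable when the grid is weak. GFM converters can strengthen it, but their support varies with the control design, which is often undisclosed. An operator therefore needs to know what a few measured quantities of each GFM device can guarantee.

Decentralized certificates are suited to this task [2]. They compare local properties of each converter with a property of the network, using gains and phases [3], [4] or DW shells [5]–[7]. Recent work reduces their conservatism with quadratic constraints. A matrix multiplier shared by all converters is used in [8], and different multipliers are assigned to groups of converters, possibly single devices, in [9]. These are sufficient conditions.

The closest work is that of Luo et al. [1]. They absorb the GFM devices into the network by a Schur complement and bound the resulting DW shell with two indices per device. Their bound on the imaginary extent combines the largest imaginary-axis contribution in the system with the smallest passivity contribution, wherever these occur. It also grows without limit with the imaginary-axis indices. This leaves open how much of the envelope is due to the missing device information and how much to the estimate.

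The question is one of structured robustness with phase information, for which linear matrix inequality (LMI) bounds are available [10], [11]. For the structured singular value, such bounds are guaranteed to be exact only for a few blocks: three full blocks in general, and five for real matrices [12], [13]. Positive systems under norm-bounded uncertainty are an exception [14].

This paper answers the question for the inductive network model of [1], with any topology and any number of devices.

1. Under the hypothesis of [1, Theorem IV.2], we compute the worst-case imaginary extent exactly by an LMI. When the grid-strength bound is positive, we also obtain the exact worst-case phase and numerical-range envelope (Theorem IV.1).
2. We give closed-form bounds that are never worse than those of [1] and that saturate as the imaginary-axis indices grow (Corollary IV.2).
3. We extend the exactness to arbitrary compact convex device descriptions (Theorem IV.3 and Corollary IV.4). For open-loop stable converters, this gives a necessary and sufficient certificate for the class specified by these descriptions and additional shunt support (Theorem IV.5).

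The proofs give each node its own rotation angle and use the sign pattern of the network Laplacian, which the estimates of [1] do not need. Several ingredients are borrowed. Passing from voltages to their magnitudes is a discrete form of Kato's inequality [15]. The real part of the unconjugated network form underlies the Cherkaev–Gibiansky variational principle [16]. Recovering a worst-case perturbation from optimal scalings is standard in structured singular value theory [12]. The new step is to show that optimal node-wise rotations leave no gap, whatever the number of nodes.

Section II gives the model and the known envelope. Section III develops the node-wise rotations. Section IV derives the exact envelope and the stability certificate. Section V gives examples, and Section VI concludes.

## II. System Modeling and Equivalent Network

This section recalls the formulation of [1] and states the problem.

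### A. Converter and Network Dynamics

Let $\mathcal A=\{1,\dots,n\}$ be the GFL nodes and $\mathcal D=\{n+1,\dots,N\}$ the $m=N-n$ GFM nodes, with $n,m\ge1$. For a matrix $X$, write $\mathbf X=X\otimes I_2$. After Kron reduction and the rescaling in [1], [3], the characteristic equation is

$$
\det\big(\mathbf Q+\operatorname{diag}\{Y_1(s),\dots,Y_N(s)\}\big)=0,\qquad
Q=\begin{bmatrix}Q_A&Q_B\\ Q_C&Q_D\end{bmatrix}. \tag{1}
$$

Here $Y_i(s)$ is the rescaled $2\times2$ admittance of Converter $i$. The matrix $Q$ is the Kron-reduced grounded Laplacian, normalized by the converter capacities. It is real, symmetric and positive definite, and $Q_{ik}\le0$ for $i\ne k$ [17]. Until Section IV-D, the frequency is fixed and omitted.

### B. Equivalent Network and GFM Indices

For a square matrix $X$, let $\mathcal H(X)=(X+X^*)/2$ and $\mathcal K(X)=(X-X^*)/(2j)$. Its numerical range and DW shell are

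$$
W(X)=\{x^*Xx:\|x\|=1\},\qquad DW(X)=\{(x^*Xx,\|Xx\|^2):\|x\|=1\}.
$$

With $Y=\operatorname{diag}\{Y_i\}_{i\in\mathcal D}$, the GFL converters see the equivalent network

$$
S(Y)=\mathbf Q_A-\mathbf Q_B(\mathbf Q_D+Y)^{-1}\mathbf Q_C, \tag{2}
$$

denoted by $\widetilde Y_{\rm GridC}$ in [1]. For $y\in\mathbb C^m$, we write $S(y)=Q_A-Q_B(Q_D+\operatorname{diag}y)^{-1}Q_C$. The devices $Y_i=y_iI_2$ then give $S(y)\otimes I_2$.

Given passivity indices $\nu_i\in\mathbb R$ and imaginary-axis indices $\mu_i\ge0$, the consistent devices form the set

$$
\mathcal U=\{Y:\ \mathcal H(Y_i)\succeq\nu_iI_2,\ \ \|\mathcal K(Y_i)\|\le\mu_i,\ \ i\in\mathcal D\}.
$$

Put $\Gamma=\operatorname{diag}(\nu_i)$, $\Xi=\operatorname{diag}(\mu_i)$ and $D=Q_D+\Gamma$. If $D\succ0$, then (2) is defined on all of $\mathcal U$, and [1, Theorem IV.2] gives

$$
\lambda_{\min}(\mathcal H(S(Y)))\ge\alpha_{\rm LB}:=\lambda_{\min}(Q_A-Q_BD^{-1}Q_C),
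$$

$$
\|\mathcal K(S(Y))\|\le\beta_{\rm UB}:=\|Q_D^{-1/2}Q_C\|^2\,
\frac{\lambda_{\max}(Q_D^{-1/2}\Xi Q_D^{-1/2})}{[1+\lambda_{\min}(Q_D^{-1/2}\Gamma Q_D^{-1/2})]^2}. \tag{3}
$$

If also $\alpha_{\rm LB}>0$, set $\theta_{\rm UB}=\arctan(\beta_{\rm UB}/\alpha_{\rm LB})$. The shells $DW(-S(Y)/\tau)$, $\tau\in(0,1]$, then lie in

$$
\mathcal R_{\rm UB}=\{(w,z):\ z\ge|w|^2,\ \Re w\le-\alpha_{\rm LB},\ |\arg(-w)|\le\theta_{\rm UB}\}. \tag{4}
$$

Negative passivity indices can make $\alpha_{\rm LB}\le0$, so we state its positivity as a hypothesis wherever it is needed. Our problem is to find the smallest set that can replace the constraints on $w$ in (4).

## III. Node-Wise Rotations of the Network

This section describes each device by supporting half-planes and relates them to the network. The two lemmas require only that $Q$ be real symmetric with nonpositive off-diagonal entries.

We use three standard Perron–Frobenius facts about such a matrix [18]. Its smallest eigenvalue has a nonnegative eigenvector. If all off-diagonal entries are negative, this eigenvalue is simple and the eigenvector is positive. If the matrix is positive definite, its inverse is entrywise nonnegative.

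### A. Geometric Description of the Devices

Assign to each node a nonempty compact convex set $\Omega_i\subset\mathbb C$ and a closed interval $J_i\subseteq[-\pi/2,\pi/2]$, possibly a single point. Define

$$
g_i(\chi)=\min_{w\in\Omega_i}\Re(e^{j\chi}w),\qquad
\Omega_i^+=\{y:\ \Re(e^{j\chi}y)\ge g_i(\chi)\ \text{ for all }\chi\in J_i\}.
$$

By the separation theorem for convex sets,

$$
\Omega_i^+=\Omega_i+\{y:\ \Re(e^{j\chi}y)\ge0\ \text{ for all }\chi\in J_i\}. \tag{5}
$$

For $J_i=[-\pi/2,\pi/2]$, this is $\Omega_i+[0,\infty)$. In the rescaled model, adding a positive real number corresponds to adding an inductive shunt, that is, extra voltage support.

For $\psi\in J=\prod_iJ_i$, define the real symmetric matrices

$$
Q[\psi]_{ik}=Q_{ik}\cos\frac{\psi_i+\psi_k}{2},\qquad
L(\psi)=Q[\psi]+\operatorname{diag}(g_i(\psi_i)), \tag{6}
$$

and let $\lambda^\star=\max_{\psi\in J}\lambda_{\min}(L(\psi))$.

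### B. Rotated Network Inequality and Extremal Voltages

**Lemma III.1 (Rotated Network Inequality).** *Let $\psi\in[-\pi/2,\pi/2]^N$, let $v=(v_1,\dots,v_N)$ with $v_i\in\mathbb C^2$, and put $r_i=\|v_i\|$. Then*

$$
\sum_i\Re\big(e^{j\psi_i}v_i^*(\mathbf Qv)_i\big)\ge r^\top Q[\psi]r .
$$

*Proof.* The diagonal terms agree. A pair $i<k$ contributes to the left side

$$
2Q_{ik}\cos\frac{\psi_i+\psi_k}2\;\Re\big(e^{j(\psi_i-\psi_k)/2}v_i^*v_k\big).
$$

The coefficient of the real part is nonpositive, and the real part is at most $r_ir_k$. ∎

The next lemma shows that optimal angles produce an actual voltage profile of the network.

**Lemma III.2 (Extremal Voltage Profile).** *Suppose that $Q_{ik}<0$ for all $i\ne k$, that every $J_i\subset(-\pi/2,\pi/2)$, and that $\lambda^\star=0$ is attained at $\psi$. Then there is a positive unit vector $r$ such that the scalars*

$$
v_i=r_ie^{j\psi_i/2},\qquad y_i=-(Qv)_i/v_i
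$$

*satisfy $y_i\in\Omega_i^+$ and $\Re(e^{j\psi_i}y_i)=g_i(\psi_i)$ for all $i$.*

*Proof.* The matrix $L(\psi)$ is positive semidefinite and singular, with negative off-diagonal entries. Its kernel is therefore spanned by a positive unit vector $r$. Define $v$ and $y$ as stated, and put

$$
d_i(\chi)=g_i(\chi)-\Re(e^{j\chi}y_i)=\min_{w\in\Omega_i}\Re\big(e^{j\chi}(w-y_i)\big).
$$

Since $(Q[\psi]r)_i=-r_i\Re(e^{j\psi_i}y_i)$, the equation $L(\psi)r=0$ gives $d_i(\psi_i)=0$. It remains to show that $d_i\le0$ on $J_i$.

Suppose that $d_i(\chi)>0$ for some $i$ and $\chi\in J_i$, and let $a=|\chi-\psi_i|\in(0,\pi)$. Obtain $\psi'\in J$ by moving $\psi_i$ a small distance $\delta$ toward $\chi$. The identity

$$
\sin a\;e^{j\psi_i'}=\sin(a-\delta)\,e^{j\psi_i}+\sin\delta\;e^{j\chi}
$$

has nonnegative coefficients. Hence $d_i(\psi_i')\ge d_i(\chi)\sin\delta/\sin a$.

Let $v'_k=r_ke^{j\psi'_k/2}$. We have $r^\top Q[\psi]r=\Re(v^\top Qv)$, without conjugation, and likewise for $\psi'$ and $v'$. Only the $i$-th entry changes, so

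$$
v'^\top Qv'-v^\top Qv=2(v_i'-v_i)(Qv)_i+O(\delta^2)=-y_i(v_i'^2-v_i^2)+O(\delta^2).
$$

It follows that

$$
r^\top L(\psi')r=r_i^2d_i(\psi_i')+O(\delta^2)\ge c_0\delta
$$

for some $c_0>0$ and all small $\delta>0$.

The functions $g_i$ are Lipschitz, so $L(\psi')=L(\psi)+O(\delta)$. Decompose $\mathbb R^N$ into $\operatorname{span}(r)$ and $r^\perp$. The off-diagonal block of $L(\psi')$ is $O(\delta)$, and its block on $r^\perp$ is uniformly positive definite. The Schur complement is at least $c_0\delta-O(\delta^2)>0$. Thus $L(\psi')\succ0$, contradicting $\lambda^\star=0$. ∎

## IV. Exact Envelope of the Equivalent Network

We first determine the exact envelope for the two GFM indices and derive closed-form bounds. We then allow general device descriptions and obtain the stability certificate.

### A. From GFM Indices to the Exact Envelope

For $\phi\in[0,\pi/2]$, put $t=\tan(\phi/2)$. Let $h(\phi)$ be the largest $c\in\mathbb R$ for which some diagonal matrix $T$ with $0\preceq T\preceq tI_m$ satisfies

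$$
\begin{bmatrix}
(1-t^2)Q_A-c(1+t^2)I_n & Q_B(I_m-tT) & 0\\
(I_m-tT)Q_C & D-2\Xi T & TD\\
0 & DT & D
\end{bmatrix}\succeq0 . \tag{7}
$$

This is a real LMI of order $n+2m$ in $m+1$ variables. If $D\succ0$, it is feasible for $T=0$ and very negative $c$. The maximum exists because $T$ ranges over a compact set and the first block bounds $c$ from above.

**Theorem IV.1 (Exact Envelope From GFM Indices).** *Suppose that $D=Q_D+\Gamma\succ0$.*

1) *For every $\phi\in[0,\pi/2]$,*

$$
\min_{Y\in\mathcal U}\lambda_{\min}\big(\mathcal H(e^{\pm j\phi}S(Y))\big)=h(\phi). \tag{8}
$$

*The minimum is attained by devices $Y_i=(\nu_i\pm jk_i)I_2$ with $0\le k_i\le\mu_i$.*

2) *We have $h(0)=\alpha_{\rm LB}$ and*

$$
\beta^\star:=\max_{Y\in\mathcal U}\|\mathcal K(S(Y))\|=-h(\pi/2).
$$

3) *Suppose also that $\alpha_{\rm LB}>0$. Let $\theta^\star$ be the largest value of $|\arg w|$ over $w\in W(S(Y))$ and $Y\in\mathcal U$. Then $h(\phi)\ge0$ if and only if $\phi\le\pi/2-\theta^\star$, and*

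$$
\bigcup_{Y\in\mathcal U}\ \bigcup_{\tau\in(0,1]}W\big(S(Y)/\tau\big)=\mathcal E, \tag{9}
$$

*where*

$$
\mathcal E=\{w:\ \Re(e^{j\phi}w)\ge h(|\phi|)\ \text{ for all }|\phi|\le\pi/2-\theta^\star\}.
$$

*Proof.* The set $\mathcal U$ is invariant under $Y\mapsto Y^*$, and $S(Y^*)=S(Y)^*$. It therefore suffices to prove (8) with the plus sign.

*Step 1: the lower bound.* Choose

$$
\Omega_i=\{-ce^{-j\phi}\},\ J_i=\{\phi\}\quad(i\in\mathcal A),\qquad
\Omega_i=\{\nu_i+j\mu_i\},\ J_i=[0,\phi]\quad(i\in\mathcal D).
$$

Then $g_i(\phi)=-c$ on $\mathcal A$, and $g_i(\chi)=\nu_i\cos\chi-\mu_i\sin\chi$ on $\mathcal D$. Every $Y\in\mathcal U$ has $W(Y_i)\subset\Omega_i^+$.

Put $T=\operatorname{diag}(\tan(\psi_i/2))_{i\in\mathcal D}$. Dividing the $(i,k)$ entry of $L(\psi)$ by $\cos(\psi_i/2)\cos(\psi_k/2)$ gives the congruent matrix

$$
\begin{bmatrix}
(1-t^2)Q_A-c(1+t^2)I_n&Q_B(I_m-tT)\\
(I_m-tT)Q_C&D-TDT-2\Xi T
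\end{bmatrix}. \tag{10}
$$

This is the Schur complement of the last block in (7). Hence (7) is equivalent to $L(\psi)\succeq0$.

For $Y\in\mathcal U$ and a unit vector $x\in\mathbb C^{2n}$, set

$$
v=\big(x,\ -(\mathbf Q_D+Y)^{-1}\mathbf Q_Cx\big),\qquad r_i=\|v_i\|. \tag{11}
$$

Then $(\mathbf Qv)_{\mathcal A}=S(Y)x$, and $(\mathbf Qv)_i=-Y_iv_i$ for $i\in\mathcal D$. Lemma III.1 and $W(Y_i)\subset\Omega_i^+$ give

$$
\sum_{i\in\mathcal A}\Big[\Re\big(e^{j\psi_i}x_i^*(S(Y)x)_i\big)+g_i(\psi_i)\|x_i\|^2\Big]\ge r^\top L(\psi)r . \tag{12}
$$

The left side is $\Re(e^{j\phi}x^*S(Y)x)-c$. So every $Y\in\mathcal U$ satisfies $\lambda_{\min}(\mathcal H(e^{j\phi}S(Y)))\ge h(\phi)$.

*Step 2: attainment when $0<\phi<\pi/2$ and all $Q_{ik}<0$ for $i\neq k$.* Take $c=h(\phi)$. Then $\lambda^\star=0$, since a positive value would allow a larger $c$. Lemma III.2 supplies $\psi$, $r$, $v$ and $y$.

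Fix $i\in\mathcal D$. The equality in that lemma gives $y_i=\nu_i+j\mu_i-j\sigma_ie^{-j\psi_i}$ for some real $\sigma_i$. The inclusion $y_i\in\Omega_i^+$ then reads

$$
\sigma_i\sin(\chi-\psi_i)\ge0\qquad\text{for all }\chi\in[0,\phi].
$$

The definition of $y_i$ also gives

$$
\Im y_i=\sum_{k\ne i}|Q_{ik}|\frac{r_k}{r_i}\sin\frac{\psi_k-\psi_i}{2}. \tag{13}
$$

There are three cases.

- If $0<\psi_i<\phi$, then $\sigma_i=0$.
- If $\psi_i=0$, then $\sigma_i\ge0$ and $y_i=\nu_i+j(\mu_i-\sigma_i)$. By (13), $\mu_i-\sigma_i\ge0$.
- If $\psi_i=\phi$, then $\sigma_i\le0$. By (13), $\mu_i-\sigma_i\cos\phi\le0$, which forces $\sigma_i=0$.

In each case $y_i=\nu_i+jk_i$ with $0\le k_i\le\mu_i$.

For $x=v_{\mathcal A}$, we have $S(y_{\mathcal D})x=-\operatorname{diag}(y_{\mathcal A})x$. Since $\Re(e^{j\phi}y_i)=-c$ on $\mathcal A$,

$$
\Re\big(e^{j\phi}x^*S(y_{\mathcal D})x\big)=c\|x\|^2. \tag{14}
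$$

*Step 3: attainment in general.* Apply Step 2 to $Q-\ell^{-1}\mathbf 1\mathbf 1^\top$ and to angles $\phi_\ell\in(0,\pi/2)$ tending to $\phi$. The corresponding matrix $D$ is positive definite for large $\ell$, and positive definiteness of $Q$ was not used above.

The matrices $T$, the numbers $k_i$ and the normalized vectors $x$ lie in compact sets, so they converge along a subsequence. By (14), the values $c$ converge too. The limit satisfies both (7) and (14). Thus $c\le h(\phi)$, and Step 1 forces equality. This proves 1).

*Step 4: proof of 2) and 3).* At $\phi=0$ we have $T=0$, so a Schur complement in (10) gives $h(0)=\alpha_{\rm LB}$. The identity $\mathcal H(\pm jS)=\mp\mathcal K(S)$ gives the formula for $\beta^\star$.

Now assume $\alpha_{\rm LB}>0$. Let $\mathcal V_0$ be the union of $W(S(y))$ over $y_i\in\nu_i+j[-\mu_i,\mu_i]$, and let $\mathcal V$ be its convex hull. Both sets are compact, symmetric about the real axis, and contained in the open right half-plane. By 1),

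$$
\min_{w\in\mathcal V}\Re(e^{j\phi}w)=h(|\phi|)\qquad\text{for }|\phi|\le\pi/2 .
$$

Put $\theta_0=\max_{\mathcal V}|\arg w|$. Among all directions $\phi\in(-\pi,\pi]$, the minimum on the left is nonnegative exactly when $|\phi|\le\pi/2-\theta_0$. By (8), every $W(S(Y))$ lies in the sector $|\arg w|\le\theta_0$. Since $\mathcal V_0$ attains this angle, $\theta_0=\theta^\star$.

The set $[1,\infty)\mathcal V$ is closed and convex. It lies in a half-plane $\Re(e^{j\phi}w)\ge c$ exactly when $\min_{\mathcal V}\Re(e^{j\phi}w)\ge\max\{c,0\}$. Hence $[1,\infty)\mathcal V=\mathcal E$. Together with (8), this shows that the left side of (9) is contained in $\mathcal E$.

Conversely, each point of $\mathcal E$ is $w/\tau$ for some $w\in\partial\mathcal V$ and $\tau\in(0,1]$. Such a boundary point lies on a segment joining two points of $\mathcal V_0$, say in $W(S(y))$ and $W(S(y'))$. Take $Y_i=\operatorname{diag}(y_i,y_i')$. Then $Y\in\mathcal U$, and $S(Y)$ is permutation-similar to $S(y)\oplus S(y')$. Its numerical range contains that segment, which proves (9). ∎

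When $\alpha_{\rm LB}>0$, the shells $DW(-S(Y)/\tau)$ therefore lie in

$$
\mathcal R^\star=\{(w,z):\ z\ge|w|^2,\ -w\in\mathcal E\}\subseteq\mathcal R_{\rm UB},
$$

and no envelope valid on $\mathcal U$ has a smaller projection onto the $w$-plane. The angle $\theta^\star$ is found by bisection on the sign of $h$. The set $\mathcal R^\star$ can replace $\mathcal R_{\rm UB}$ in [1, Corollary IV.3], whose proof uses only the enclosure of the shells.

Knowing that the indices hold with equality would not improve (8). The devices $\operatorname{diag}(\nu_i\pm jk_i,\ \nu_i+j\mu_i)$ have exactly the indices $(\nu_i,\mu_i)$ and also attain it.

### B. Closed-Form Bounds and Phase Saturation

Define

$$
F=-D^{-1}Q_C,\qquad M=F^\top\Xi F,\qquad G=Q_BD^{-1}Q_C,\qquad S_0=Q_A-G.
$$

When $D\succ0$, the matrices $F$ and $G$ are entrywise nonnegative.

**Corollary IV.2 (Closed-Form Bounds).** *Suppose that $D\succ0$. For the statements about angles, suppose also that $\alpha_{\rm LB}>0$.*

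1) *Let $\beta_1=\lambda_{\max}(M)$, $\theta_1=\arctan\lambda_{\max}(S_0^{-1}M)$ and $\kappa=\lambda_{\max}(D^{-1}\Xi)$. Then*

$$
\frac{\beta_1}{1+\kappa^2}\le\beta^\star\le\beta_1\le\beta_{\rm UB},\qquad
\theta^\star\le\theta_1\le\theta_{\rm UB}.
$$

2) *Let $\gamma=\lambda_{\max}(Q_A^{-1}G)$, which is less than one when $\alpha_{\rm LB}>0$. For all values of the $\mu_i$,*

$$
\beta^\star\le\beta_2:=\tfrac12\lambda_{\max}(G),\qquad
\theta^\star\le\theta_2:=\arcsin\frac{\gamma}{2-\gamma}.
$$

*Both are equalities if $\mu_i\ge Q_{ii}+\nu_i$ for every $i\in\mathcal D$.*

*Proof.* 1) Take $v$ and $r$ from (11). For $i\in\mathcal D$, we have $(Q_{ii}I_2+Y_i)v_i=\sum_{k\ne i}|Q_{ik}|v_k$. The real part of the inner product with $v_i$ gives

$$
(Q_{ii}+\nu_i)r_i\le\sum_{k\ne i}|Q_{ik}|r_k,
$$

which is trivial if $r_i=0$. Thus $Dr_{\mathcal D}\le-Q_Cr_{\mathcal A}$ entrywise, and so $r_{\mathcal D}\le Fr_{\mathcal A}$.

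Now $x^*S(Y)x=v^*\mathbf Qv+\sum_{i\in\mathcal D}v_i^*Y_iv_i$. Using Lemma III.1 with $\psi=0$ for the real part, we obtain

$$
|\Im(x^*S(Y)x)|\le r_{\mathcal D}^\top\Xi r_{\mathcal D}\le r_{\mathcal A}^\top Mr_{\mathcal A},
$$

$$
\Re(x^*S(Y)x)\ge r^\top Qr+r_{\mathcal D}^\top\Gamma r_{\mathcal D}\ge r_{\mathcal A}^\top S_0r_{\mathcal A}.
$$

Hence $\beta^\star\le\beta_1$ and $\theta^\star\le\theta_1$.

Substituting $F=-Q_D^{-1/2}(I+Q_D^{-1/2}\Gamma Q_D^{-1/2})^{-1}Q_D^{-1/2}Q_C$ into $M$ and taking norms gives $\beta_1\le\beta_{\rm UB}$. Also $\tan\theta_1\le\beta_1/\alpha_{\rm LB}$, so $\theta_1\le\theta_{\rm UB}$.

For the lower bound, take $y_i=\nu_i+j\mu_i$, and put $X=D^{-1/2}\Xi D^{-1/2}$ and $V=D^{-1/2}Q_C$. Then

$$
\mathcal K(S(y))=V^\top X(I+X^2)^{-1}V\succeq M/(1+\kappa^2).
$$

2) Choosing $T=0$ in (10) gives

$$
h(\phi)\ge\lambda_{\min}\big(\cos\phi\;Q_A-\cos^2(\phi/2)\,G\big). \tag{15}
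$$

At $\phi=\pi/2$, the right side is $-\beta_2$. It is nonnegative exactly when $\cos\phi\ge\gamma/(2-\gamma)$. This proves both bounds.

For equality, let $x\ge0$ be a unit eigenvector for the eigenvalue in (15). Put $f=Fx$ and $b=-Q_Cx=Df$, so that $0\le b_i\le D_{ii}f_i$. Set $k_i=tb_i/f_i$, with $k_i=0$ if $f_i=0$. Then $0\le k_i\le D_{ii}\le\mu_i$ and $(D+j\operatorname{diag}k)f=(1+jt)b$. For $y_i=\nu_i+jk_i$, this gives

$$
x^\top S(y)x=x^\top Q_Ax-\frac{x^\top Gx}{1+jt}.
$$

Since $\Re(e^{j\phi}/(1+jt))=\cos^2(\phi/2)$, (8) shows that (15) is an equality. ∎

The bound $\beta_1$ weights each $\mu_i$ by the voltage that can reach its node, and its relative error is at most $\kappa^2$. Part 2) shows that the phase saturates below $90^\circ$ at a value fixed by the network and the passivity indices. By contrast, if $Q_B\ne0$, then $\theta_{\rm UB}\to90^\circ$ as any one $\mu_i$ grows.

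### C. General Local Descriptions

The two indices correspond to $\Omega_i=\nu_i+j[-\mu_i,\mu_i]$ with $J_i=[-\pi/2,\pi/2]$. Exactness persists for any other choice, such as the full numerical range of a device.

**Theorem IV.3 (Exactness for Convex Local Sets).** *Let $Q$ be real symmetric with nonpositive off-diagonal entries, and let $\Omega_i$ and $J_i$ be as in Section III-A.*

1) *If $W(Y_i)\subset\Omega_i^+$ for all $i$, then $\sigma_{\min}(\mathbf Q+\operatorname{diag}\{Y_i\})\ge\lambda^\star$.*

2) *For every $\epsilon>\max\{0,\lambda^\star\}$, there are scalars $y_i$ with $\operatorname{dist}(y_i,\Omega_i^+)<\epsilon$ such that $Q+\operatorname{diag}y$ is singular.*

*Consequently, the infimum of the singular value in 1) is $\max\{0,\lambda^\star\}$, even over scalar devices.*

*Proof.* 1) Put $Z=\mathbf Q+\operatorname{diag}\{Y_i\}$. For a unit vector $v$ and an optimal $\psi$, Lemma III.1 gives

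$$
\|Zv\|\ge\sum_i\Re\big(e^{j\psi_i}v_i^*(Zv)_i\big)\ge r^\top L(\psi)r\ge\lambda^\star .
$$

2) Adding a disc of radius $c$ to every $\Omega_i$ lowers $\lambda^\star$ by $c$. By (5), it adds the same disc to $\Omega_i^+$. We may therefore assume that $\lambda^\star\le0$ and that $\epsilon>0$ is arbitrary.

For $\delta\in(0,1)$, replace $Q$ by $Q_\delta=Q-\delta\mathbf 1\mathbf 1^\top$ and $J_i$ by $(1-\delta)J_i$. Let $\eta_\delta$ be the positive part of the resulting value of $\lambda^\star$. Uniform continuity gives $\eta_\delta\to0$ as $\delta\to0$.

Enlarge each $\Omega_i$ by a disc of radius $\eta_\delta$ and translate it by $p\ge0$. This changes $g_i(\chi)$ to $g_i(\chi)-\eta_\delta+p\cos\chi$. The new value of $\lambda^\star$ is continuous in $p$, is nonpositive at $p=0$, and tends to infinity with $p$. It therefore vanishes for some $p\ge0$. Lemma III.2 gives a unit vector $v^\delta$ such that

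$$
-\Re\big(e^{j\chi}\,\overline{v_i^\delta}\,(Q_\delta v^\delta)_i\big)\ge(g_i(\chi)-\eta_\delta)|v_i^\delta|^2
\qquad\text{for all }i\text{ and }\chi\in(1-\delta)J_i .
$$

A limit point $v$ as $\delta\to0$ is a unit vector with $-(Qv)_i/v_i\in\Omega_i^+$ whenever $v_i\ne0$.

At the nodes where $v_i=0$, choose $y_i=w_i+p$ with $w_i\in\Omega_i$ and $p$ large. These values lie in $\Omega_i^+$. Keep the other voltages fixed, and solve the equations $(Q\tilde v)_i+y_i\tilde v_i=0$ at these nodes. The resulting vector is $\tilde v=v+O(1/p)$.

At the remaining nodes, set $y_i=-(Q\tilde v)_i/\tilde v_i$. These values are within $O(1/p)$ of $\Omega_i^+$, and $(Q+\operatorname{diag}y)\tilde v=0$. This proves 2).

Moving each $y_i$ to its nearest point in $\Omega_i^+$ gives a matrix whose smallest singular value is less than $\epsilon$. This proves the last assertion. ∎

The condition $\lambda^\star>0$ can be tested by convex optimization. It holds if and only if there is $\Lambda=\operatorname{diag}(\lambda_i)$, with $\lambda_i\in\{\rho e^{j\chi}:\rho\ge0,\ \chi\in J_i\}$, such that

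$$
\mathcal H(\Lambda Q)+\operatorname{diag}\Big(\min_{w\in\Omega_i}\Re(\lambda_iw)\Big)\succ0. \tag{16}
$$

Indeed, for $\lambda_i=e^{j\psi_i}$ this matrix is unitarily similar to $L(\psi)$. Conversely, (16) bounds $\mathcal H(\Lambda(Q+\operatorname{diag}y))$ from below uniformly over $y_i\in\Omega_i^+$, so Theorem IV.3 gives $\lambda^\star>0$.

**Corollary IV.4 (Envelope From Convex Local Sets).** *Give each GFM node a nonempty compact convex set $\Omega_i$ and $J_i=[-\pi/2,\pi/2]$. Suppose that the GFM principal block of $L(\psi)$ is positive definite for some $\psi$. Let $Y$ range over the devices with $W(Y_i)\subset\Omega_i+[0,\infty)$.*

1) *Let $|\phi|\le\pi/2$ and $c\in\mathbb R$. Give the GFL nodes $\Omega_i=\{-ce^{-j\phi}\}$ and $J_i=\{\phi\}$. Then*

$$
\inf_Y\lambda_{\min}\big(\mathcal H(e^{j\phi}S(Y))\big)>c\iff\lambda^\star>0.
$$

2) *Let $\zeta\in\mathbb C$ and $c\ge0$. Give the GFL nodes $\Omega_i=\{w:|w+\zeta|\le c\}$ and $J_i=[-\pi/2,\pi/2]$. With $P$ ranging over the nonnegative diagonal $n\times n$ matrices,*

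$$
\inf_{Y,P}\sigma_{\min}\big(S(Y)+\mathbf P-\zeta I\big)>c\iff\lambda^\star>0.
$$

*Proof.* Theorem IV.3 applied to $Q_D$ bounds $(\mathbf Q_D+Y)^{-1}$ uniformly. In particular, $S(Y)$ is defined and (12) holds.

Suppose that $\lambda^\star>0$. For an optimal $\psi$, the right side of (12) is at least $\lambda^\star$, since $\|r\|\ge1$. In 1), this gives $\Re(e^{j\phi}x^*S(Y)x)\ge c+\lambda^\star$. In 2), we have $g_i(\chi)=-\Re(e^{j\chi}\zeta)-c$ on $\mathcal A$, and hence

$$
\|(S(Y)+\mathbf P-\zeta I)x\|\ge\sum_{i\in\mathcal A}\Re\big(e^{j\psi_i}x_i^*((S(Y)+\mathbf P-\zeta I)x)_i\big)\ge c+\lambda^\star .
$$

Suppose instead that $\lambda^\star\le0$. Theorem IV.3 gives $y_i\in\Omega_i^+$ with $\sigma_{\min}(Q+\operatorname{diag}y)$ arbitrarily small. By the block inverse formula and the uniform bound above, $\sigma_{\min}(S(y_{\mathcal D})+\operatorname{diag}y_{\mathcal A})$ is arbitrarily small as well.

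On $\mathcal A$, we have $\Re(e^{j\phi}y_i)\ge-c$ in 1). In 2), we have $y_i=p_i-\zeta+\delta_i$ with $p_i\ge0$ and $|\delta_i|\le c$. In either case, the infimum is at most $c$. ∎

The hypothesis is weaker than $Q_D+\Gamma\succ0$, which is the case $\psi=0$ with $\nu_i=\min\Re\,\Omega_i$. For example, when $m=1$, the set $\{-Q_D-1+j\}$ violates that condition but is admitted with $\psi=-\pi/2$.

Part 2) concerns the third coordinate of the shell. A unit vector $x$ generating $(w,z)\in DW(X)$ satisfies

$$
\|(X-\zeta I)x\|^2=z-2\Re(\bar\zeta w)+|\zeta|^2 .
$$

Thus part 2) determines every nonvertical plane supporting from below the union of the shells of $S(Y)+\mathbf P$. These planes also bound the shells with $P=0$, but we do not claim that they are tight for that smaller family.

### D. Stability Certificates

We now let the frequency vary. Assume that every $Y_i(s)$ belongs to $\mathcal{RH}_\infty$, that is, it is real rational, proper and stable. This replaces the assumptions in [1] that the GFM subsystem and the inverse of the equivalent network are stable. The closed loop is called stable if $(\mathbf Q+\operatorname{diag}\{Y_i(s)\})^{-1}\in\mathcal{RH}_\infty$.

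Take $J_i=[-\pi/2,\pi/2]$ at all nodes. Let the compact convex sets $\Omega_i(\omega)$ be continuous on $[0,\infty]$ in the Hausdorff distance, with $W(Y_i(j\omega))\subset\Omega_i^+(\omega)$. Both the numerical ranges and the index segments $\nu_i+j[-\mu_i,\mu_i]$ of the devices qualify.

Let $\mathcal F_\epsilon$ consist of all collections $Y_i'\in\mathcal{RH}_\infty$ such that every point of $W(Y_i'(j\omega))$ is within distance $\epsilon$ of $\Omega_i^+(\omega)$, for all $i$ and $\omega\in[0,\infty]$.

**Theorem IV.5 (Necessary and Sufficient Certificate).** *Under these assumptions, let $\varrho=\min_{\omega\in[0,\infty]}\lambda^\star(\omega)$.*

1) *If $0\le\epsilon<\varrho$, every member of $\mathcal F_\epsilon$ gives a stable closed loop.*

2) *If $\epsilon>\max\{0,\varrho\}$, some member of $\mathcal F_\epsilon$ does not.*

*Hence all members of $\mathcal F_\epsilon$ are stable for some $\epsilon>0$ if and only if (16) is feasible at every $\omega\in[0,\infty]$.*

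*Proof.* 1) Apply Theorem IV.3 to the sets enlarged by $\epsilon$. It shows that $\det(\mathbf Q+pI+\operatorname{diag}\{Y_i'(j\omega)\})\ne0$ for all $p\ge0$ and $\omega\in[0,\infty]$. Negative frequencies follow by conjugation. By the argument principle, the number of right-half-plane zeros of this determinant does not depend on $p$. It is zero for large $p$, and hence for $p=0$.

2) By continuity, choose $\omega_0\in(0,\infty)$ and $\epsilon'$ with $\max\{0,\lambda^\star(\omega_0)\}<\epsilon'<\epsilon$. Theorem IV.3 gives scalars $y_i$ within $\epsilon'$ of $\Omega_i^+(\omega_0)$ such that $Q+\operatorname{diag}y$ is singular. We interpolate these values using a peak function. For small $a>0$ and a large integer $\ell$, let

$$
f(s)=\frac1\ell\sum_{k=1}^{\ell}\frac{a2^{-k}}{s-j\omega_0+a2^{-k}},\qquad
\tilde f(s)=\frac{f(s)-f(-j\omega_0)}{1-f(-j\omega_0)}.
$$

Then $f(j\omega_0)=1$, and for real $\omega$,

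$$
0\le\Re f(j\omega)\le1,\qquad |f(j\omega)|\le\frac{a}{|\omega-\omega_0|},\qquad |\Im f(j\omega)|\le\frac4\ell .
$$

For the last bound, put $u=|\omega-\omega_0|/a$. The $k$-th summand has imaginary part at most $\min\{2^ku,1/(2^ku)\}$ in modulus, and these numbers sum to at most $4$.

With $\Delta_i=y_iI_2-Y_i(j\omega_0)$, define

$$
Y_i'(s)=Y_i(s)+\tilde f(s)\Delta_i+\overline{\tilde f(\bar s)\Delta_i}.
$$

This function belongs to $\mathcal{RH}_\infty$, and $Y_i'(j\omega_0)=y_iI_2$. The closed loop is therefore not stable.

It remains to check membership in $\mathcal F_\epsilon$. With $q=\Re f(j\omega)\in[0,1]$, we have uniformly for $\omega\ge0$

$$
Y_i'(j\omega)=Y_i(j\omega)+q\Delta_i+O(a+1/\ell).
$$

If $|\omega-\omega_0|>\sqrt a$, then $q\le\sqrt a$, so the perturbation is uniformly small. Otherwise, as $a\to0$,

$$
Y_i(j\omega)+q\Delta_i=(1-q)Y_i(j\omega)+qy_iI_2+o(1).
$$

By continuity and convexity of $\Omega_i^+(\omega)$, its numerical range is within $\epsilon'+o(1)$ of that set. Hence the collection belongs to $\mathcal F_\epsilon$ for small $a$ and large $\ell$. ∎

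Once the angles are chosen, Converter $i$ only has to verify the local inequality $\mathcal H(e^{j\psi_i}Y_i)\succeq g_i(\psi_i)I_2$.

The certificate holds at every frequency where the separation test of [1, Corollary IV.3] holds. To see this, use numerical ranges at the GFL nodes and index segments at the GFM nodes. That test makes the convex hull of the GFL numerical ranges disjoint from $-\mathcal E$. A separating line gives $|\phi|\le\pi/2-\theta^\star$ and $c<h(|\phi|)$ with $g_i(\phi)\ge-c$ on $\mathcal A$. Corollary IV.4 then gives $\lambda^\star>0$.

## V. Illustrative Examples

Both examples use unit line susceptances, unit capacities and illustrative index values at one frequency. Converter 1 is GFL, and Converters 2 and 3 are GFM.

### A. A Radial Three-Converter System

Connect the infinite bus and Nodes 1, 2, 3 in a chain, and take

$$
Q=\begin{bmatrix}2&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix},\qquad \nu_2=\mu_2=a>0,\qquad \nu_3=\mu_3=1.
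$$

The eigenvalues of $Q_D^{-1}\Gamma=Q_D^{-1}\Xi$ are $(a+2\pm\sqrt{a^2+4})/2$, and $G=2/(2a+3)$. By (3) and Corollary IV.2,

$$
\beta_{\rm UB}\ge\frac{a+1}4,\qquad \beta^\star\le\frac1{2a+3},\qquad \sin\theta^\star\le\frac1{4a+5}.
$$

As Converter 2 becomes stronger, $\theta_{\rm UB}\to90^\circ$ while $\theta^\star\to0$. The ratio $\beta_{\rm UB}/\beta^\star$ grows at least quadratically in $a$.

For $a=10$, we obtain $\theta_{\rm UB}\approx58.1^\circ$ and $1.25^\circ<\theta^\star<1.28^\circ$, where the lower bound comes from $y=(10+10j,\,1+j)$. The shell of the GFL admittance $(-3+j)I_2$ lies in $\mathcal R_{\rm UB}$ but is separated from $\mathcal R^\star$.

### B. A Meshed Three-Converter System

Connect the three nodes in a triangle, with Node 1 tied to the infinite bus, and take

$$
Q=\begin{bmatrix}3&-1&-1\\-1&2&-1\\-1&-1&2\end{bmatrix},\qquad (\nu_2,\mu_2)=(2,1),\qquad(\nu_3,\mu_3)=(6,10).
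$$

For $t=1$, $c=-1/6$ and $T=\operatorname{diag}(1/2,0)$, the matrix (10) is

$$
\begin{bmatrix}1/3&-1/2&-1\\-1/2&2&-1\\-1&-1&8\end{bmatrix}.
$$

It annihilates $(6,2,1)^\top$ and its lower $2\times2$ block is positive definite, so it is positive semidefinite. Hence $\beta^\star\le1/6$. The admissible devices $y=(2+j,\,6+7j)$ give $S(y)=8/3+j/6$, so $\beta^\star=1/6$.

| Quantity | Value |
|---|---|
| $\beta_{\rm UB}$ from [1] | $3.78$ |
| Closed form $\beta_1$ | $0.344$ |
| Closed form $\beta_2$ | $0.226$ |
| Exact value $\beta^\star$ | $0.167$ |
| Largest value over the four corners $y_i=\nu_i\pm j\mu_i$ | $0.161$ |

The worst case has $k_3=7<\mu_3$. Testing only the extreme values of the indices would therefore underestimate it.

## VI. Conclusions

For inductive networks with $Q_D+\Gamma\succ0$, we computed the exact worst-case imaginary extent of the equivalent network from the two GFM indices. When the grid-strength bound is positive, we also obtained the exact phase and numerical-range envelope. The key property is that optimal node-wise rotations correspond to an actual voltage profile of the network. For open-loop stable converters, this property gives a necessary and sufficient robust stability certificate based on convex local sets with additional shunt support. Two questions remain open: the exact three-dimensional envelope without added shunts at the GFL nodes, and the extension to lines with different resistance-to-reactance ratios.
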